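# Exact conditions on the regularization parameters of a proximal-type method for weak vector variational inequalities in $\ell^q$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Bregman proximal-type method of Pu, Wang and Chen for monotone weak vector variational inequalities, in which the scalarization weight may change at every step. In $\ell^q$, $1<q<\infty$, with the Bregman function $\|\cdot\|^q/q$ and finitely many criteria, we determine the bounded sequences of regularization parameters $\varepsilon_k$ for which every weak cluster point is a solution, whatever the weights. Under the original hypotheses (a nonempty bounded solution set and a recession condition), the exact condition is $\sup_k\varepsilon_k\sum_{j<k}\varepsilon_j^{-1}<\infty$, which forces geometric decay. If every scalarized problem is also solvable, it is $\varepsilon_k=o(k^{-(q-1)/\min\{q,2\}})$. If moreover $q=2$, the problem is affine and unconstrained, and the parameters are nonincreasing, it is $\varepsilon_k=O(k^{-\delta})$ for some $\delta>0$. No choice of parameters guarantees bounded iterates under the original hypotheses.

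**MSC:** 90C29; 65K10; 47H05

**Keywords:** vector variational inequality problems; proximal-type method; Bregman functions; regularization parameters; weak cluster points; lower bounds

## 1 Introduction

For a maximal monotone operator $A$ on a Hilbert space, the proximal point algorithm of Martinet [1] and Rockafellar [2] is the iteration
$$0\in Ax_{k+1}+\varepsilon_k(x_{k+1}-x_k).\tag{1.1}$$
If $A$ has a zero, then every bounded sequence of positive parameters $\varepsilon_k$ gives weak convergence to a zero. Burachik and Scheimberg [3] studied a version with Bregman functions in Banach spaces.

Vector variational inequalities go back to Giannessi [4]; see [5] for their theory. Their weak solutions are the solutions of a family of scalar problems indexed by a weight $\lambda$. Chen [6] introduced a proximal-type method for them in finite dimensions. Pu, Wang and Chen [7] proposed a Bregman version in Banach spaces, whose $k$th step is a proximal step for some weight $\lambda_k$. Theorems 3.2–3.4 of [7] assert that, for bounded $\{\varepsilon_k\}$, the iterates are bounded, their weak cluster points are solutions, and they converge weakly. The proof treats one solution of the vector problem as a solution of all the scalar problems that are used. In general no such point exists, and we shall see that all three assertions fail.

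We ask how far these assertions can be recovered through the choice of $\{\varepsilon_k\}$, with the weights left free. For weak cluster points, the answer is given in the following table. The number of criteria is finite but arbitrary, and $\{\varepsilon_k\}$ is bounded. The Bregman function is $\|\cdot\|^q/q$, with $q=2$ in the first row.

| Space | Problems | Necessary and sufficient condition |
|---|---|---|
| Euclidean $\mathbb R^n$, $n\ge3$ | hypotheses of [7] | $\varepsilon_k\to0$ |
| $\ell^q$ | hypotheses of [7] | $\sup_k\varepsilon_k\sum_{j<k}\varepsilon_j^{-1}<\infty$ |
| $\ell^q$ | in addition, all scalar problems solvable | $\varepsilon_k=o(k^{-(q-1)/\min\{q,2\}})$ |
| $\ell^2$ | as in the previous row, affine and unconstrained | $\varepsilon_k\to0$ and $\varepsilon_k\cdots\varepsilon_{k+l-1}=O(k^{-1/2})$ for some $l\ge1$ |

The last three rows are the main results. The work [7] is motivated by mesh independence, and the table shows that parameters which work in every finite dimension can fail in infinite dimensions. We prove sufficiency in the second and third rows for constrained problems in more general Banach spaces.

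Apart from [7], the closest earlier work concerns products of projections, in arbitrary order, onto sets with no common point. For finitely many affine subspaces of $\mathbb R^n$ the orbits are bounded [9, 10]. Bauschke and Tung [11, 12] and Reem and Censor [13] give extensions to Hilbert spaces and limiting examples. Bauschke and Borwein [14] constructed two affine subspaces whose alternating projections are unbounded because their distance is not attained; see also [11, Example 4.2]. These results concern boundedness. Here we need the exact rate of escape, even when the solutions of all the scalar problems exist and lie in one ball, and we need to turn that escape into a false cluster point. In vector optimization, Bonnel, Iusem and Svaiter [8] control varying weights by a descent constraint, which the method of [7] does not have.

We use three classical ideas. Alternating projections between nearly parallel lines move slowly, and examples can be built from direct sums of such pairs, as in [14]. Homogeneous monotone maps need not be weakly continuous, as Zarantonello [15] observed for projections onto cones. Approximate solvability forces sublinear growth of orbits, as in Pazy [16].

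Section 2 fixes the notation and the hypotheses. Section 3 contains the sufficient conditions and the matching examples. Section 4 gives conclusions.

## 2 Preliminaries

Let $X$ be a real reflexive, smooth and strictly convex Banach space. Let $X_0\subset X$ be nonempty, closed and convex, with recession cone $X_0^\infty$. This cone contains every weak limit of a sequence $z_n/t_n$ with $z_n\in X_0$ and $t_n\to\infty$. Let $Y$ be a reflexive Banach space, $C\ne Y$ a closed convex cone, and $e\in\operatorname{int}C$. The set of weights
$$C^0=\{\lambda\in Y^*:\lambda\ge0\text{ on }C,\ \langle\lambda,e\rangle=1\}$$
is weakly compact, and its elements are positive on $\operatorname{int}C$.

The map $T:X_0\to L(X,Y)$ is always continuous and $C$-monotone, that is, $(T(x)-T(z))(x-z)\in C$. The problem is to find $\bar x\in X_0$ with
$$\text{(WVVI)}\qquad T(\bar x)(x-\bar x)\notin-\operatorname{int}C\quad\forall x\in X_0.$$
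Its solution set is $\bar X$. For $\lambda\in C^0$, the map $T_\lambda x=\lambda\circ T(x)$ is monotone. Let $\bar X_\lambda$ be the set of $\bar x\in X_0$ with $\langle T_\lambda\bar x,x-\bar x\rangle\ge0$ for all $x\in X_0$. The separation theorem gives $\bar X=\bigcup_{\lambda\in C^0}\bar X_\lambda$.

We say that the problem has *$m$ criteria* if $Y=\mathbb R^m$, $C=\mathbb R^m_+$ and $e=(1,\dots,1)$. Then $T$ consists of $m$ monotone maps $T_i:X_0\to X^*$, and the maps $T_\lambda$ are their convex combinations.

We use the following hypotheses.

- $H_1$: The set $\bar X$ is nonempty and bounded, and for each $d\in X_0^\infty\setminus\{0\}$ there is $z\in X_0$ with $T(z)d\in\operatorname{int}C$.
- $H_2$: Each linear operator $T(z)$ is compact.
- $H_3$: Each $\bar X_\lambda$ is nonempty.

$H_1$ is the hypothesis of [7, Theorem 3.2], with the weak polar cone taken with respect to $\operatorname{int}C$. Hypothesis $H_2$ is automatic for finitely many criteria. It implies that $\lambda\mapsto T_\lambda z$ is weak-to-norm continuous on $C^0$.

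**Lemma 2.1** [17, Chapter III] *Let $F:X_0\to X^*$ be monotone and norm-to-weak continuous.*

(a) *A point $x\in X_0$ satisfies $\langle Fx,z-x\rangle\ge0$ for all $z\in X_0$ if and only if $\langle Fz,z-x\rangle\ge0$ for all $z\in X_0$.*

(b) *Such a point exists if, for some $z\in X_0$, we have $\langle Fx-Fz,x-z\rangle/\|x-z\|\to\infty$ as $\|x\|\to\infty$ in $X_0$.*

Fix $p>1$ and put
$$f=\tfrac1p\|\cdot\|^p,\qquad J=\nabla f,\qquad B_f(z,x)=f(z)-f(x)-\langle Jx,z-x\rangle .$$
Then $\langle Jx,x\rangle=\|x\|^p$ and $\|Jx\|=\|x\|^{p-1}$, and $J$ is strictly monotone and norm-to-weak continuous.

**Definition 2.1** Let $1<\sigma\le2$. The space $X$ is *$\sigma$-smooth*, with constant $L$, if $\|x+z\|+\|x-z\|\le2+2L\|z\|^\sigma$ whenever $\|x\|=1$.

In $\ell^q$, $1<q<\infty$, we always take $p=q$ and write $\sigma=\min\{q,2\}$ and $q'=q/(q-1)$. This space is $\sigma$-smooth [18, Section 1.e]. The map $J$ acts on each coordinate by $\phi(a)=|a|^{q-1}\operatorname{sign}a$. The function $f$ is a coercive, uniformly totally convex Bregman function with weakly sequentially continuous gradient, as required in [7].

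**Lemma 2.2** *In $\ell^q$ there is $\beta_q>0$ such that*
$$B_f(z,x)\ge\beta_q\sum_i(|x^i|+|z^i|)^{q-2}(x^i-z^i)^2\quad\text{if }q\ge2,$$
$$B_f(z,x)\ge\beta_q\|Jx-Jz\|^{q'}\quad\text{if }q<2.$$

*Proof* For $q\ge2$, the Bregman distance between real numbers $b$ and $a$ equals
$$(q-1)(b-a)^2\int_0^1(1-t)|a+t(b-a)|^{q-2}\,dt.$$
The integral is homogeneous of degree $q-2$ and has a positive minimum on $|a|+|b|=1$. For $q<2$, apply the first inequality in $\ell^{q'}$ and use $B_f(z,x)=B_{f^*}(Jx,Jz)$. □

## 3 Main results

**Proposition 3.1** *Assume $H_1$ and $H_2$. For each $\delta>0$ there is $R>0$ such that, for every $\lambda\in C^0$, some $z\in X_0$ with $\|z\|\le R$ satisfies*
$$\langle T_\lambda z,z-x\rangle\le\delta\|z-x\|\quad\forall x\in X_0 .$$

*Proof* Fix $\lambda$. Let $z_n$ solve the variational inequality for $T_\lambda+J/n$ on $X_0$, and put $\delta_n=\|Jz_n\|/n$. For $x\in X_0$,
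$$\langle T_\lambda x,z_n-x\rangle\le\langle T_\lambda z_n,z_n-x\rangle\le\delta_n(\|x\|-\|z_n\|).$$
Suppose that $\delta_*=\inf\delta_n>0$. Then $\|z_n\|\to\infty$, and a subsequence of $z_n/\|z_n\|$ converges weakly to some $d\in X_0^\infty$. We get $\langle T_\lambda x,d\rangle\le-\delta_*$ for all $x\in X_0$. Thus $d\neq0$, which contradicts $H_1$.

Hence some $z_n$ satisfies the required inequality with $\delta/2$. By $H_2$, it satisfies the inequality with $\delta$ for all weights in a weak neighborhood of $\lambda$ in $C^0$. Finitely many such neighborhoods cover $C^0$. □

Fix parameters $\varepsilon_k\in(0,\varepsilon]$. The method (GPTM) of [7] is as follows.

Step (1) Choose $x_0\in X_0$.

Step (2) If $x_k\in\bar X$, stop.

Step (3) Choose $\lambda_k\in C^0$, find $x_{k+1}\in X_0$ with
$$\langle T_{\lambda_k}x_{k+1}+\varepsilon_k(Jx_{k+1}-Jx_k),z-x_{k+1}\rangle\ge0\quad\forall z\in X_0,\tag{3.1}$$
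and return to Step (2).

**Remark 3.1** In [7] the step is written as an inclusion with a weak normal mapping, and it is used in the form (3.1); see [7, (3.5)]. Our examples have $X_0=X$ and satisfy that inclusion with the zero normal operator. By Lemma 2.1 and strict monotonicity, $x_{k+1}$ exists and is unique. We consider only runs that do not stop. A *weak cluster point* means the weak limit of a subsequence.

Put
$$c_k=\varepsilon_k^{-1},\qquad\Sigma_k=\sum_{j<k}c_j,\qquad r_k=\varepsilon_k\|Jx_{k+1}-Jx_k\|.$$
Thus $r_k$ bounds the residual of $x_{k+1}$ in the scalar problem with weight $\lambda_k$. Monotonicity and (3.1) give
$$\langle Jx_{k+1}-Jx_k,x_{k+1}-z\rangle\le c_k\langle T_{\lambda_k}z,z-x_{k+1}\rangle\quad\forall z\in X_0.\tag{3.2}$$

**Theorem 3.1** *Let $X$ be $\sigma$-smooth with constant $L$. Assume $H_3$, and let $\bar X$ lie in the ball of radius $R>0$ about $0$. For all weights and parameters,*
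$$\|x_{k+1}\|^\sigma\le\|x_k\|^\sigma+\max\Big\{2^\sigma,\frac{4\sigma L}{p-1}\Big\}R^\sigma .$$
*In particular, $\|x_k\|=O(k^{1/\sigma})$.*

*Proof* Write $x=x_{k+1}$ and $\rho=\|x\|$. We may assume that $\rho\ge2R$. Let $z\in\bar X_{\lambda_k}$ and $j=Jx/\|Jx\|$. The right side of (3.2) is nonpositive, so
$$\rho^{p-1}\langle j,x-z\rangle\le\|x_k\|^{p-1}\|x-z\|.$$
Put $h=4L(R/\rho)^\sigma$. Since $\|x+z\|\ge\langle j,x+z\rangle$ and $\langle j,x-z\rangle\ge\rho/2$, smoothness gives
$$\|x-z\|\le\langle j,x-z\rangle+\tfrac12\rho h\le(1+h)\langle j,x-z\rangle .$$
Therefore $\|x_k\|^\sigma\ge\rho^\sigma(1+h)^{-\sigma/(p-1)}\ge\rho^\sigma\big(1-\frac{\sigma h}{p-1}\big)$, as required. □

**Theorem 3.2** *Assume $H_1$, $H_2$ and one of the following conditions:*

(a) $\sup_k\varepsilon_k\Sigma_k<\infty$;

(b) *$H_3$ holds, $X$ is $\sigma$-smooth, and $k^{(p-1)/\sigma}\varepsilon_k\to0$.*

*Then, for every choice of weights, $r_k\to0$ and every weak cluster point of $\{x_k\}$ belongs to $\bar X$.*

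*Proof* In case (b), Theorem 3.1 gives $r_k\to0$.

In case (a), choose $M>0$ with $\Sigma_k\le Mc_k$ for all $k$, and put $\beta=(1+1/M)^{1/2}$. Then $\Sigma_{k+1}\ge\beta^2\Sigma_k$. Fix $\delta>0$. Proposition 3.1 and (3.2) give
$$\|Jx_{k+1}\|(\|x_{k+1}\|-R)\le(\|Jx_k\|+\delta c_k)(\|x_{k+1}\|+R).$$
According as $\|x_{k+1}\|$ does or does not exceed $R(\beta+1)/(\beta-1)$, we bound $\|Jx_{k+1}\|$ by $\beta(\|Jx_k\|+\delta c_k)$ or by a constant. Thus $h_k=\|Jx_k\|/\Sigma_k$, $k\ge1$, satisfies
$$h_{k+1}\le h_k/\beta+\beta\delta+o(1).$$
It follows that $\limsup h_k\le\beta^2\delta/(\beta-1)$. As $\delta$ is arbitrary, $h_k\to0$. Hence $r_k\le(M+1)(h_k+h_{k+1})\to0$.

In either case, let $x_{k+1}\rightharpoonup\hat x$ along a subsequence. We may assume that $\lambda_k\rightharpoonup\lambda\in C^0$ along it. By (3.2),
$$\langle T_{\lambda_k}z,z-x_{k+1}\rangle\ge-r_k\|z-x_{k+1}\|\quad\forall z\in X_0.$$
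By $H_2$ we can pass to the limit. Lemma 2.1(a) then gives $\hat x\in\bar X_\lambda$. □

We now show that these conditions cannot be weakened.

**Definition 3.1** The sequence $\{\varepsilon_k\}$ is *reliable* for a class of problems if all weak cluster points of $\{x_k\}$ belong to $\bar X$, for every problem in the class, every $x_0$, and every choice of weights.

In the examples, $X=X_0=\ell^q$. Then $\bar X$ is the set of zeros of the maps $T_\lambda$, and the iteration is
$$Jx_{k+1}+c_kT_{\lambda_k}x_{k+1}=Jx_k.\tag{3.3}$$
One coordinate, called $\omega$, prevents termination. We take $x_0$ to be its unit vector. In each example, the $\omega$-coordinate of $T_\lambda x$ has the same sign (positive, zero or negative) as that of $x$. So all solutions have $\omega=0$, all iterates have $\omega>0$, and Step (2) never stops the method.

**Proposition 3.2** *If $\varepsilon_k\not\to0$, then $\{\varepsilon_k\}$ is not reliable for a certain problem on $\ell^q$ with two affine criteria satisfying $H_1$ and $H_3$.*

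*Proof* Let $\omega=x^3$, let $e_1$ be the first unit vector, and put
$$T_1x=(x^1-x^2,\ x^1+x^2,\ 2^{-3}x^3,\ 2^{-4}x^4,\dots),\qquad T_2x=T_1(x-e_1).$$
Each scalarization has one zero, and $\bar X=[0,1]e_1$. For $d\ne0$ we have $\langle T_i(td),d\rangle\to\infty$ as $t\to\infty$, so $H_1$ holds.

The iterates stay in the span of the first three unit vectors. There $\langle T_1x,x\rangle\ge\beta\|x\|^2$ for some $\beta>0$, so a step with $T_1$ gives
$$\|x_{k+1}\|^{q-1}+(\beta/\varepsilon)\|x_{k+1}\|\le\|x_k\|^{q-1}.$$
Repeated steps with $T_1$ therefore drive the iterates to $0$. Consequently we can choose $K_1<K_2<\cdots$ with $\inf_n\varepsilon_{K_n}>0$ so that $x_{K_n}\to0$ when $T_2$ is used at the steps $K_n$ and $T_1$ at all other steps.

By (3.3) and monotonicity, $\|x_{K_n+1}\|^{q-1}\le\|Jx_{K_n}\|+c_{K_n}\|T_20\|$. So a subsequence of $x_{K_n+1}$ converges to a point $\hat x$ with $J\hat x+cT_2\hat x=0$ for some $c\in(0,\infty)$. If $\hat x=ae_1$, the second coordinate of this equation gives $a=1$, and the first then gives $1=0$. Hence $\hat x\notin\bar X$. □

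The next map converts a distant iterate into a false cluster point. Distinguish a second coordinate $y$, and put $\nu(x)=2\|x\|-y$. The function $\nu^q/q$ is convex and continuously differentiable. Its gradient $Q$ satisfies $Q0=0$ and
$$Qx=\nu(x)^{q-1}\Big(\frac{2Jx}{\|x\|^{q-1}}-e_y\Big)\quad(x\ne0),$$
where $e_y$ is the unit vector of the coordinate $y$. Since $\|x\|\le\nu(x)\le3\|x\|$, we have
$$\langle Qx,x\rangle=\nu(x)^q\ge\max\{\|x\|^q,\tfrac13\|Qx\|\|x\|\},\qquad\|Qx\|\le3^q\|x\|^{q-1}.\tag{3.4}$$

**Proposition 3.3** *Let $\kappa,\beta>0$ and $0<\delta_n\to0$, and suppose that $\delta_nJz_n+\kappa Qz_n=v_n$. Assume that $\{v_n\}$ is bounded, that $\liminf\|v_n\|\ge\beta$, and that the $y$-coordinate of $v_n$ tends to $0$. Then $\{z_n\}$ is bounded, and each of its weak cluster points satisfies*
$$\phi(y)\ge\frac{\beta}{2\cdot3^q\kappa}.$$

*Proof* Pairing the equation with $z_n$ gives $\kappa\|z_n\|^{q-1}\le\|v_n\|$. Hence $\{z_n\}$ is bounded and $\kappa Qz_n-v_n\to0$. By (3.4), $\liminf\|z_n\|^{q-1}\ge\beta/(3^q\kappa)$. The $y$-coordinate of $Qz_n$ tends to $0$, so the $y$-coordinate $y_n$ of $z_n$ satisfies $\phi(y_n)/\|z_n\|^{q-1}\to1/2$. □

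**Theorem 3.3** *In $\ell^q$, the sequence $\{\varepsilon_k\}$ is reliable for the problems with finitely many criteria satisfying $H_1$ if and only if*
$$\sup_k\ \varepsilon_k\sum_{j<k}\varepsilon_j^{-1}<\infty.\tag{3.5}$$
*Necessity holds already for unconstrained problems with two criteria.*

*Proof* By Theorem 3.2 and Proposition 3.2, it remains to give an example when $\varepsilon_k\to0$ and $\{\varepsilon_k\Sigma_k\}$ is unbounded.

Write $x=(u,z)$, where $u=(y,\omega,u^1,u^2,\dots)$ and $z=(z^1,z^2,\dots)$. For numbers $0<a_n\le1$ and $0<b_n,d_n\le2^{-n}$, define
$$T_1x=\Big(\phi(y),\ \phi(\omega),\ \big(a_n\phi(u^n)-b_n\big)_n,\ \big(d_n(\phi(z^n)-1)\big)_n\Big),$$
$$T_2x=\Big(Qu,\ \big(d_n\phi(z^n)\big)_n\Big).$$
Both maps are continuous and monotone. A zero of $\theta T_1+(1-\theta)T_2$ has $\phi(z^n)=\theta$ for all $n$, which forces $\theta=0$. Thus $\bar X=\{0\}$. Also $\langle T_i(td),d\rangle\to\infty$ as $t\to\infty$ for each $d\ne0$. So $H_1$ holds.

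Set $K_0=-1$ and $b_0=1$. At stage $n\ge1$, put $d_n=2^{-n}/(1+\Sigma_{K_{n-1}+1})$. Then choose $K_n>K_{n-1}+1$ such that, with $\Lambda_n=\sum_{K_{n-1}<k<K_n}c_k$,
$$\varepsilon_{K_n}\le\frac{d_n}{n^2},\qquad\varepsilon_{K_n}\sum_{m<n}\frac{b_m}{a_m}\le1,\qquad b_n:=\frac1{\varepsilon_{K_n}\Lambda_n}\le\frac{b_{n-1}}2 .$$
The assumptions on $\{\varepsilon_k\}$ make this possible. Finally put $a_n=\min\{1,1/\Lambda_n\}$. We use $T_2$ at the steps $K_n$, $n\ge1$, and $T_1$ at all other steps.

Between these steps, (3.3) is a diagonal affine recursion for $Ju_k$. Solving it gives
$$Ju_{K_n}=\Theta_nJu_{K_{n-1}+1}+g_n.$$
Here $\Theta_n$ is diagonal with entries in $[0,1]$, the $y$- and $\omega$-coordinates of $g_n$ vanish, and
$$g_n^m=\frac{b_m}{a_m}\Big(1-\prod_{K_{n-1}<k<K_n}(1+c_ka_m)^{-1}\Big).$$
The product lies between $1-a_m\Lambda_n$ and $(1+a_m\Lambda_n)^{-1}$, so
$$\frac{b_m\Lambda_n}{1+a_m\Lambda_n}\le g_n^m\le\min\Big\{b_m\Lambda_n,\frac{b_m}{a_m}\Big\}.$$
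Using $m=n$ for the lower bound and summing over $m$ for the upper bound, we obtain
$$\tfrac12\le\varepsilon_{K_n}\|g_n\|\le1+\sum_{m\ge n}b_m/b_n\le3 .$$

Put $v_n=\varepsilon_{K_n}Ju_{K_n}$. Step $K_n$ reads $\varepsilon_{K_n}Ju_{K_n+1}+Qu_{K_n+1}=v_n$, so $\|Ju_{K_n+1}\|\le\|v_n\|$ by (3.4). Thus
$$\|v_n-\varepsilon_{K_n}g_n\|\le\varepsilon_{K_n}\|v_{n-1}\|\quad(n\ge2).$$
Since $\varepsilon_{K_n}\le1/2$, the sequence $\{v_n\}$ is bounded, and so $v_n-\varepsilon_{K_n}g_n\to0$. By Proposition 3.3, $\{u_{K_n+1}\}$ has a weak cluster point with $y>0$.

It remains to control $z$. The number $\zeta_k^m=\phi(z_k^m)$ starts at $0$ and obeys
$$\zeta_{k+1}^m=\frac{\zeta_k^m+\theta_kc_kd_m}{1+c_kd_m},$$
where $\theta_k\in\{0,1\}$ is the weight of $T_1$. Hence $0\le\zeta_k^m\le\min\{1,d_m\Sigma_k\}$. For $m>n$ this gives $\zeta_{K_n+1}^m\le2^{-m}$. For $m\le n$, the equality $\theta_{K_n}=0$ gives $\zeta_{K_n+1}^m\le\varepsilon_{K_n}/d_m\le n^{-2}$. Therefore $z_{K_n+1}\to0$, and $\{x_k\}$ has a nonzero weak cluster point. □

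Under $H_3$, the iterates must be driven away while all scalar solutions stay bounded. We first do this in five dimensions.

Let $E=\mathbb R^5$, with $\ell^q$-norm $\|\cdot\|$ and Euclidean norm $|\cdot|$. Fix a Euclidean orthonormal basis. For $q<2$ take the standard basis. For $q\ge2$ take one whose first vector is $5^{-1/2}(1,1,1,1,1)$. Write $(s,t,u)\in\mathbb R\times\mathbb C\times\mathbb C$ for the coordinates in this basis. The map $J$ still acts on the standard coordinates. For $S\ge1$, $\mu\in[0,1]$ and $\theta\in\mathbb R$, define
$$G_\theta(s,t,u)=\Big(\mu s+\frac{\operatorname{Re}u}S,\ \ (1-i\theta)u,\ \ 1-\frac sS-(1+i\theta)t\Big).$$
The linear part of $G_\theta$ has quadratic form $\mu s^2$, so $G_\theta$ is monotone. If $\mu>0$, the linear part is invertible, and the only zero of $G_\theta$ is $(0,(1+i\theta)^{-1},0)$.

**Proposition 3.4** *There are $\gamma>0$ and an integer $N_0\ge1$, depending only on $q$, with the following property. If $N\ge N_0$ and $h_0,\dots,h_{N-1}\ge N^{q/\sigma-1}$, then there are $S\ge1$ and $\mu\in(0,1]$ such that the recursion*
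$$Jx_{k+1}+h_kG_{(-1)^k}x_{k+1}=Jx_k$$
*in $E$ gives $\|x_N\|\ge\gamma N^{1/\sigma}$ whenever $\|x_0\|\le1$.*

*Proof* The constants implied by $\lesssim$ and $\gtrsim$ depend only on $q$. First let $\mu=0$ and $1\le S\le N^{1/\sigma}$, so that $h_k\ge S^{q-\sigma}$. The maps $G_{\pm1}$ have skew linear parts and vanish at $w=(S,0,0)$. Put
$$D_k=f(w)-B_f(w,x_k)=\langle Jx_k,w\rangle-\tfrac1{q'}\|x_k\|^q.\tag{3.6}$$
Since $\langle Jx_{k+1}-Jx_k,x_{k+1}-w\rangle=0$, we have
$$D_{k+1}-D_k=B_f(x_{k+1},x_k)\ge0.$$
We claim that $D_N\le f(w)/2$ implies $N\lesssim S^\sigma$.

Assume that $D_N\le f(w)/2$. Then $-\|w\|-1\le D_k\le f(w)/2$ for all $k\le N$. The lower bound and (3.6) give $|x_k|\lesssim S$. The upper bound gives $B_f(w/S,x_k/S)\ge f(w/S)/2$. As $w/S$ is a fixed vector, continuity yields $|x_k-w|\gtrsim S$. In terms of the norm $[x]=|s|/S+|t|+|u|$, we conclude that
$$[x_k-w]\gtrsim1+|t_k|+|u_k|.$$

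The third components of $G_{-1}x$ and $G_1x$ differ by $2it$. From this and the definition of $G_\theta$,
$$[x-w]\le4(|G_1x|+|G_{-1}x|),\qquad|G_{\pm1}x-G_{\pm1}x'|\le3[x-x'].$$
Steps $k-1$ and $k$ use opposite signs. Hence, for $0<k<N$,
$$1+|t_k|+|u_k|\lesssim S^{\sigma-q}\big(|Jx_k-Jx_{k-1}|+|Jx_{k+1}-Jx_k|\big)+[x_{k+1}-x_k].\tag{3.7}$$
We deduce from this that
$$D_{k+1}-D_{k-1}\gtrsim(1+|x_k|)^{q-\sigma}.\tag{3.8}$$

Let $q\ge2$, and put $d=\max_\pm|x_{k\pm1}-x_k|$. On a ball containing the iterates, $J$ has Lipschitz constant $\lesssim S^{q-2}$. So (3.7) gives $d\gtrsim1+|t_k|+|u_k|$. Each standard coordinate $a$ of $x_k$ satisfies $|a|\ge|s_k|/\sqrt5-|t_k|-|u_k|$, and hence $|a|+d\gtrsim1+|x_k|$. One of $x_{k\pm1}$ differs from $x_k$ by at least $d/\sqrt5$ in some standard coordinate. Lemma 2.2, applied to that coordinate, gives (3.8).

Let $q<2$, and put $d=\max_\pm|Jx_{k\pm1}-Jx_k|$. By Lemma 2.2 it suffices to prove $d\gtrsim1$, so suppose that $d\le1$. For $j=k,k+1$, the recursion gives $|G_{(-1)^{j-1}}x_j|\le1$. As $|s_j|\lesssim S$, the five real coordinates of $(s_j/S,t_j,u_j)$ are bounded in terms of $q$. Their images under $\phi$ change by at most $d$ from $j=k$ to $j=k+1$. Since $\phi^{-1}$ is Lipschitz on bounded sets, $[x_{k+1}-x_k]\lesssim d$. Now (3.7) gives $d\gtrsim1$, and (3.8) follows.

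Put $g_j=D_{2j}/S$ for $0\le j\le N/2$. Then $-g_0\lesssim1$ and $g_j\lesssim S^{q-1}$. By (3.6), $D_{k-1}\le D_k\lesssim S|x_k|^{q-1}$. Thus (3.8) implies
$$g_{j+1}-g_j\gtrsim S^{-1}\max\{1,g_j\}^{(q-\sigma)/(q-1)}.$$
The number of terms $g_j$ below $1$ is therefore $\lesssim S$. For $l\ge0$, the number in $[2^l,2^{l+1})$ is $\lesssim S\,2^{l(\sigma-1)/(q-1)}$. Summing over $2^l\lesssim S^{q-1}$ proves the claim.

Choose $N_0$ so that $D_N\le f(w)/2$ implies $N<N_0S^\sigma$. For $N\ge N_0$, take $S=(N/N_0)^{1/\sigma}$. Then
$$\|x_N\|^{q-1}\|w\|\ge D_N>\frac{\|w\|^q}{2q}.$$
So $\|x_N\|\ge2\gamma N^{1/\sigma}$ for some $\gamma>0$ depending only on $q$.

Finally, the solution of $Jx+hG_\theta x=\xi$ is unique and satisfies $\|x\|^{q-1}\le\|\xi\|_{q'}+h\|G_\theta0\|_{q'}$. It therefore depends continuously on $(\xi,\mu)$. By compactness of the unit ball of $E$, the bound $\|x_N\|\ge\gamma N^{1/\sigma}$ holds for all $\|x_0\|\le1$ when $\mu>0$ is small enough. □

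We now combine infinitely many of these blocks. Identify $\ell^q$ with the $\ell^q$-sum
$$\mathbb R^2\oplus E_1\oplus E_2\oplus\cdots$$
of a plane and copies of $E$, and write $x=(y,\omega,x^1,x^2,\dots)$.

Call a continuous monotone map $F:\ell^q\to\ell^{q'}$ *admissible* if it preserves the sign of the $\omega$-coordinate and, for some $\kappa>0$,
$$\langle Fx,x\rangle\ge\max\{\kappa\|x\|^q,\tfrac13\|Fx\|\|x\|\}\quad\forall x.\tag{3.9}$$
The maps $J$ and $\kappa Q$ are admissible. Call a pair of integers $(K,N)$ a *window of level $n$* if
$$N_0\le N\le K/2,\qquad\varepsilon_kN^{q/\sigma-1}\le8^{-n}\quad\text{for }K-N\le k<K .$$

**Proposition 3.5** *Let $F$ be admissible. For each $n\ge1$, let $W_n$ be an infinite set of windows of level $n$. Then there are continuous affine monotone maps $P_0,P_1$, windows $(K_n,N_n)\in W_n$ with $K_n\to\infty$, and weights for the problem with criteria $(P_0,P_1,F)$, such that:*

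(a) *$H_1$ and $H_3$ hold, and $\|x\|\le36$ on $\bar X$;*

(b) *$F$ is used at the steps $K_n,\dots,K_n+2n-1$;*

(c) *$|y_{K_n}|\le1$ and $\gamma N_n^{1/\sigma}\le\|x^n_{K_n}\|\le\|x_{K_n}\|\le\Gamma N_n^{1/\sigma}$, where $\Gamma$ depends only on $q$.*

*Proof* Let $G^n_\theta$ be the map $G_\theta$ with parameters $S_n\ge1$ and $\mu_n\in(0,1]$, which will be chosen last. For $\tau\in[0,1]$ put
$$P_\tau x=\Big(y,\ \omega,\ \big(8^{-n}G^n_{4^n\tau-2^n}\,x^n\big)_{n\ge1}\Big).$$
The linear and constant parts of the $n$th block have norm $O(2^{-n})$. So $P_\tau$ is a continuous affine monotone map into $\ell^1\subset\ell^{q'}$. Moreover $P_\tau=(1-\tau)P_0+\tau P_1$.

We prove (a) for all choices of $S_n$ and $\mu_n$. The zero of the $n$th block has Euclidean norm $|1+i4^n(\tau-2^{-n})|^{-1}\le1$. For all $n$ with at most one exception, $|\tau-2^{-n}|\ge2^{-n-2}$, and then this norm is at most $2^{2-n}$. Hence $P_\tau$ has a unique zero $z_\tau$, and $\|z_\tau\|\le5\sqrt5<12$.

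Every other scalarization has the form $(1-\beta)P_\tau+\beta F$ with $\beta>0$. It has a zero by Lemma 2.1(b). At any such zero $x$, the inequality $\langle P_\tau x,x-z_\tau\rangle\ge0$ gives $\langle Fx,x\rangle\le\langle Fx,z_\tau\rangle$. Thus $\|x\|\le36$ by (3.9).

For the recession condition, let $d\ne0$, and let $L_\tau$ be the linear part of $P_\tau$. Its blocks are invertible, so $L_\tau^*d\ne0$ for all $\tau\in[0,1]$. Separating $0$ from the segment $[L_0^*d,L_1^*d]$ gives $h$ with $\langle L_ih,d\rangle>0$ for $i=0,1$. After multiplying $h$ by a large number, we have $\langle P_i(h+td),d\rangle>0$ for $i=0,1$ and all $t\ge0$. For $z=h+td$ with $t$ large, we also have
$$t\langle Fz,d\rangle=\langle Fz,z-h\rangle\ge\|Fz\|(\tfrac13\|z\|-\|h\|)>0.$$
This proves (a).

By Theorem 3.1, every step satisfies $\|x_{k+1}\|^\sigma\le\|x_k\|^\sigma+M$, where $M$ depends only on $q$. By (3.9), a step with $F$ satisfies
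$$(1+\kappa/\varepsilon)\|x_{k+1}\|^{q-1}\le\|x_k\|^{q-1}.$$
Set $K_0=0$. Choose $(K_n,N_n)\in W_n$ successively, with $l_n=K_n-N_n-K_{n-1}$ so large that
$$l_n\ge2n,\qquad(1+\kappa/\varepsilon)^{l_n}\ge(1+MK_{n-1})^{(q-1)/\sigma}.$$
Use $F$ for $K_{n-1}\le k<K_n-N_n$. This gives (b) and $\|x_{K_n-N_n}\|\le1$.

For $K_n-N_n\le k<K_n$, use $P_\tau$ with $\tau=2^{-n}+4^{-n}$ and $\tau=2^{-n}-4^{-n}$ alternately. During these steps $|y|$ does not increase, and the $n$th block follows the recursion of Proposition 3.4 with step sizes $8^{-n}c_k$. Choose $S_n$ and $\mu_n$ by that proposition. Together with $\|x_{K_n}\|^\sigma\le1+MN_n$, this proves (c). □

**Theorem 3.4** *In $\ell^q$, the sequence $\{\varepsilon_k\}$ is reliable for the problems with finitely many criteria satisfying $H_1$ and $H_3$ if and only if*
$$k^{(q-1)/\min\{q,2\}}\,\varepsilon_k\to0.\tag{3.10}$$
*Necessity holds already for unconstrained problems with at most three criteria, two of which are affine.*

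*Proof* Put $\alpha=(q-1)/\sigma$. By Theorem 3.2 and Proposition 3.2, it remains to give an example when $\varepsilon_k\to0$ and, for some $\delta>0$, we have $j^\alpha\varepsilon_j\ge\delta$ for infinitely many $j$.

For each such $j$, let $K$ maximize $k^{2\alpha}\varepsilon_k$ over $1\le k\le j$. The maximum is at least $\delta j^\alpha$, so $K\to\infty$ as $j\to\infty$. Also
$$K^\alpha\varepsilon_K\ge\delta,\qquad\varepsilon_k\le4^\alpha\varepsilon_K\quad(K/2\le k\le K).$$
Put $N=\lfloor\frac12(\delta/\varepsilon_K)^{1/\alpha}\rfloor$. Then $N\le K/2$, $N\to\infty$, and $\varepsilon_KN^\alpha\to2^{-\alpha}\delta$. Since $q/\sigma-1<\alpha$, all but finitely many of these pairs $(K,N)$ are windows of any given level $n$. Let them form $W_n$.

Apply Proposition 3.5 with $F=\kappa Q$, and put $v_n=\varepsilon_{K_n}Jx_{K_n}$. By part (c), $\{v_n\}$ is bounded, its $y$-coordinate tends to $0$, and
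$$\liminf\|v_n\|\ge\gamma^{q-1}2^{-\alpha}\delta .$$
This bound does not depend on $\kappa$. By part (b), $\varepsilon_{K_n}Jx_{K_n+1}+\kappa Qx_{K_n+1}=v_n$. If $\kappa$ was chosen small enough, Proposition 3.3 gives a weak cluster point with $y>36$. By part (a), it is not a solution. □

For affine problems in Hilbert space, much slower decay is enough.

**Theorem 3.5** *Let $X=X_0=\ell^2$. The sequence $\{\varepsilon_k\}$ is reliable for the problems with finitely many affine criteria satisfying $H_1$ and $H_3$ if and only if*
$$\varepsilon_k\to0\quad\text{and}\quad\sup_k\sqrt k\,\varepsilon_k\varepsilon_{k+1}\cdots\varepsilon_{k+l-1}<\infty\ \text{ for some }l\ge1.\tag{3.11}$$
*For nonincreasing parameters, this means that $\varepsilon_k=O(k^{-\delta})$ for some $\delta>0$. Necessity holds already for problems with at most three criteria.*

*Proof* Assume (3.11), and write $T_\lambda x=A_\lambda x+b_\lambda$. The zero set of $T_\lambda$ is nonempty and bounded, so $A_\lambda$ is injective. Suppose that $x_k\rightharpoonup\hat x\notin\bar X$ along a subsequence. Passing to a further subsequence, we may assume that $\lambda_{k-i}\to\lambda^i$ for $1\le i\le l+1$.

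Put $\pi_{k,i}=\varepsilon_{k-1}\cdots\varepsilon_{k-i}$, with $\pi_{k,0}=1$, and $v_{k,i}=\pi_{k,i}x_{k-i}$. By (3.3),
$$v_{k,i+1}=\varepsilon_{k-i-1}v_{k,i}+A_{\lambda_{k-i-1}}v_{k,i}+\pi_{k,i}b_{\lambda_{k-i-1}}.$$
Along the subsequence, $v_{k,1}\rightharpoonup T_{\lambda^1}\hat x\ne0$. By induction and injectivity,
$$v_{k,l+1}\rightharpoonup A_{\lambda^{l+1}}\cdots A_{\lambda^2}T_{\lambda^1}\hat x\ne0.$$
But Theorem 3.1 and (3.11) give $\|v_{k,l+1}\|=O(\varepsilon_{k-1})\to0$. This contradiction proves sufficiency.

For necessity, Proposition 3.2 allows us to assume that $\varepsilon_k\to0$ and that the supremum in (3.11) is infinite for every $l$. Let $U$ be the orthogonal operator that fixes $\mathbb R^2$ pointwise and shifts the blocks along the chain
$$\cdots\to E_6\to E_4\to E_2\to E_1\to E_3\to E_5\to\cdots.$$
The number $-1$ is not an eigenvalue of $U$. By the spectral theorem, define $A=g(U)$, where $g(e^{i\vartheta})=e^{-i\vartheta/4}$ for $|\vartheta|<\pi$. Since $g(\bar z)=\overline{g(z)}$, this is a real orthogonal operator. It fixes $\mathbb R^2$ pointwise, and
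$$A^{-4}=U,\qquad\langle Ax,x\rangle\ge2^{-1/2}\|x\|^2 .$$
In particular, $A$ is admissible.

Fix $\rho>36/\gamma$. Given $n$ and $K$, put $\Pi=\varepsilon_K\cdots\varepsilon_{K+2n-1}$ and $N=\lceil(\rho/\Pi)^2\rceil$. For fixed $n$, we have $\Pi\to0$ as $K\to\infty$, while $\sqrt K\,\Pi$ is unbounded. So infinitely many $K$ satisfy
$$N_0\le N\le K/2,\qquad\varepsilon_k\le8^{-n}\quad\text{for all }k\ge K/2.$$
Let these pairs form $W_n$, and apply Proposition 3.5 with $F=A$.

Let $\Pi_n$ be the product belonging to $K_n$, and put $v_n=\Pi_nx_{K_n}$. Since $\rho\le\Pi_n\sqrt{N_n}\le\rho+1$, the sequence $\{v_n\}$ is bounded, and the $n$th block of $v_n$ has norm at least $\gamma\rho$. By Proposition 3.5(b),
$$x_{K_n+2n}=\prod_{k=K_n}^{K_n+2n-1}(\varepsilon_kI+A)^{-1}\,v_n .$$
Each factor has norm at most $1$ and differs from $A^{-1}$ by at most $\varepsilon_k$ in norm. Hence
$$\|x_{K_n+2n}-A^{-2n}v_n\|\le2n\,8^{-n}\|v_n\|\to0.$$
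For even $n$, the operator $A^{-2n}=U^{n/2}$ carries $E_n$ onto the fixed finite-dimensional block $E_1$. So $\{x_k\}$ has a weak cluster point whose $E_1$-component has norm at least $\gamma\rho>36$. This point is not a solution.

For nonincreasing parameters, the product in (3.11) lies between $\varepsilon_{k+l-1}^l$ and $\varepsilon_k^l$. This gives the stated equivalent form. □

The boundedness assertion of [7] cannot be recovered by any choice of parameters. Hence neither can weak convergence of the whole sequence.

**Corollary 3.1** *Let $X=X_0=\ell^q$.*

(a) *For every $\{\varepsilon_k\}\subset(0,\varepsilon]$, some problem with two criteria satisfying $H_1$ has a run with $\|x_k\|\to\infty$.*

(b) *If $\varepsilon_k\to0$, some problem with three criteria satisfying $H_1$ and $H_3$ has an unbounded run. If (3.10) holds, one can arrange that $\limsup_kk^{-1/\sigma}\|x_k\|>0$. Thus the order of growth in Theorem 3.1 is attained.*

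*Proof* For (a), take the maps in the proof of Theorem 3.3 with $a_n=b_n=d_n=2^{-n}$, and always use $T_1$. Every coordinate $z_k^n$ tends to $1$ as $k\to\infty$.

For (b), apply Proposition 3.5 with $F=J$ and the windows $(K,N_0+n)$, $K$ large. Under (3.10), use the windows $(K,\lfloor K/2\rfloor)$ instead. □

**Remark 3.2** Let $X$ be a finite-dimensional Euclidean space and $p=2$. Then $H_1$ does imply boundedness. Otherwise there is a subsequence along which $\|x_{k+1}\|\ge\|x_k\|$, $\|x_{k+1}\|\to\infty$, and $x_{k+1}/\|x_{k+1}\|\to d\ne0$. Choose $z$ with $T(z)d\in\operatorname{int}C$. The right side of (3.2) then tends to $-\infty$. Its left side is at least
$$\tfrac12\|x_{k+1}-x_k\|^2-\langle x_{k+1}-x_k,z\rangle\ge-\tfrac12\|z\|^2,$$
a contradiction. So $\varepsilon_k\to0$ gives $r_k\to0$, and the last paragraph of the proof of Theorem 3.2 applies. The example in Proposition 3.2 uses only three coordinates. This proves the first row of the table in Section 1.

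**Remark 3.3** Hypothesis $H_2$ cannot be omitted from Theorem 3.2. In $\ell^2$, let $Z$ be the subspace $\{y=\omega=0\}$, with orthogonal projection $P_Z$. Take
$$Y=\mathbb R\times Z,\quad C=\{(a,h):a\ge\|h\|\},\quad e=(1,0),\quad T(x)h=(\langle Qx,h\rangle,-P_Zh).$$
The scalarizations are the maps $Q-v$ with $v$ in the unit ball of $Z$. By (3.4), $H_1$ and $H_3$ hold. Let $\varepsilon_k\to0$ at any rate, and use the $k$th unit vector $v_k$ of $Z$ at step $k$. Then
$$\varepsilon_kx_{k+1}+Qx_{k+1}=v_k+\varepsilon_kx_k,$$
and $\|x_k\|\le1$ by induction. By Proposition 3.3, every weak cluster point has $y>0$. Each coordinate of $Qx$ other than $y$ is that of $x$ multiplied by $2\nu(x)/\|x\|\ge2$. So all other coordinates of the cluster point vanish. Since $Q(ye_y)=ye_y\notin Z$, no weak cluster point is a solution.

## 4 Conclusions

With free weights, bounded regularization parameters do not ensure that the weak cluster points of (GPTM) solve the vector problem. For finitely many criteria in $\ell^q$, the exact requirement is (3.5) under the hypotheses of [7], and (3.10) when every scalar problem is also solvable. Since $r_k\to0$ implies that weak cluster points are solutions, these are also the exact conditions for the residuals to vanish on every run in the two classes. For unconstrained affine problems of the second class in $\ell^2$, the condition for cluster points weakens to (3.11).

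The necessity of these three conditions is proved only in the sequence spaces stated, with the Bregman function $\|\cdot\|^q/q$. The examples for Theorems 3.4 and 3.5 use three criteria, and we do not know whether two would suffice.
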